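# Mixtures of asymmetric Laplace regressions with asymmetric Laplace covariates: polynomial-time estimation and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster-weighted models based on the shifted asymmetric Laplace (SAL) distribution, or on its contaminated version, are fitted by local ascent of an unbounded likelihood, with no guarantee on the outcome. We show that the singularity behind this difficulty makes these models far easier to estimate than Gaussian ones. First, the number of clusters can be found, and every parameter estimated at the root-$n$ rate, with sample size and running time polynomial in both the dimension and the number of clusters. Each cluster has its own unknown regression coefficients, scale matrices, skewness and contamination parameters. The clusters may overlap almost completely, provided their centres are an inverse polynomial distance apart. For Gaussian clusters this task needs exponentially many observations. Second, with no separation at all, the minimax rate for the regression coefficients is $n^{-1/3}$ for one response, $(\log n/n)^{1/2}$ for two and $n^{-1/2}$ for three or more, whatever the number of clusters. An unknown smooth contaminating distribution does not change these rates, and a fraction $\epsilon$ of arbitrary outliers adds a term of exact order $\sqrt\epsilon$.

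## 1. Introduction

A cluster-weighted model (CWM; Gershenfeld, 1997) divides a population into $G$ groups, each with its own covariate distribution and its own regression. Otto et al. (2025) give both the covariates and the errors the SAL distribution of Franczak et al. (2014), and call the result the SALCWM. Using the contaminated SAL (cSAL) distribution of Morris et al. (2019) instead gives their cSALCWM, which also describes outliers and leverage points.

These models are fitted by an EM-type algorithm started from $k$-means. In two or more dimensions the SAL density has a pole, so the likelihood is infinite whenever a fitted location meets an observation. Existing remedies freeze the offending parameter or turn to posterior sampling (Fang et al., 2023). They leave open whether any method can be relied on to recover overlapping clusters with feasible amounts of data and computation.

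For the Gaussian CWM, which is a reparameterized Gaussian mixture, the answer is negative in three respects.

1. Estimating the parameters can take a number of observations exponential in $G$ (Moitra and Valiant, 2010).
2. Under standard lattice assumptions, even the density cannot be estimated in time polynomial in $G$ and the dimension (Bruna et al., 2021).
3. Without separation, the minimax rate for the mixing distribution is already $n^{-1/(4G-2)}$ in the location model (Heinrich and Kahn, 2018; Wu and Yang, 2020).

We show that the Laplace CWMs escape these obstacles. When the cluster centres are slightly separated, the whole model can be fitted in polynomial time at the root-$n$ rate (Propositions 1 and 2). With no separation, the minimax rate for the regression coefficients has an exponent free of $G$, and it is parametric for three or more responses (Proposition 5).

The closest earlier work is that of Kalavasis et al. (2026), who showed that a slowly decaying characteristic function allows polynomial-time learning of overlapping clusters. They recover the locations and weights of translates of one known distribution, such as the spherical Laplace, even when smoother components are present. Their method divides by the known characteristic function, which is unavailable when every cluster has its own unknown shape. Mixtures of regressions with Gaussian covariates are treated by Chen et al. (2020) and Diakonikolas and Kane (2020). A recent preprint (arXiv:2612.50967) gives a polynomial-time method for mixtures of regressions based on high-order moment tensors. Nonparametric rates for Laplace location mixtures with a common scale are studied by Gao and van der Vaart (2016), Rousseau and Scricciolo (2024) and Bariletto et al. (2026).

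Section 2 recalls the models, and Section 3 states the guarantees for fitting them. Section 4 draws the consequences for identifiability. Section 5 describes the algorithm, Section 6 gives the minimax rates, and Section 7 discusses limitations. All proofs are in Appendix A.

## 2. Required background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and TV for total variation distance. The letters $c$ and $C$ denote positive absolute constants, which may change at each occurrence.

### 2.1. The SAL distribution

A vector is $\mathrm{SAL}(\mu,\Sigma,\alpha)$ if it has the law of $\mu+V\alpha+\sqrt V N$, where $V\sim\mathrm{Exp}(1)$ and $N\sim\mathcal N(0,\Sigma)$ are independent (Kotz et al., 2001). Its characteristic function is
$$
e^{it^\top\mu}/Q(t),\qquad Q(t)=1-i\alpha^\top t+\tfrac12t^\top\Sigma t. \tag{1}
$$
In one dimension, with $\mu=0$ and $\Sigma=\sigma^2$, put $\lambda_\pm=\frac12(\alpha\pm\sqrt{\alpha^2+2\sigma^2})$, so that $\lambda_-<0<\lambda_+$. The moment generating function is
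$$
\frac1{(1-\lambda_+z)(1-\lambda_-z)}=\frac{w}{1-\lambda_+z}+\frac{1-w}{1-\lambda_-z},\qquad w=\frac{\lambda_+}{\lambda_+-\lambda_-}. \tag{2}
$$
In particular, the density is unimodal with mode zero and is at most $1/\sigma$.

### 2.2. The cSAL distribution

A vector is $\mathrm{cSAL}(\mu,\Sigma,\alpha,\delta,\eta)$ if it has the law of $\mu+\xi$, where $\xi=S(V\alpha+\sqrt VN)$. The independent factor $S$ equals $\sqrt\eta$ with probability $\delta$ and equals $1$ otherwise. We allow $\delta\in[0,1]$ and $\eta\ge1$, so the SAL distribution is included. Taking moments gives
$$
\alpha=\frac{\mathbb E\xi}{\mathbb ES},\qquad \Sigma=\frac{\mathbb E\xi\xi^\top}{\mathbb ES^2}-2\alpha\alpha^\top. \tag{3}
$$
Linear images of cSAL vectors are cSAL. By (2), a univariate $\xi$ has the law of $\Lambda V$, where $\Lambda$ is independent of $V$ and takes the four values $\lambda_\pm$ and $\sqrt\eta\,\lambda_\pm$. We call these values the *scales* of $\xi$. Given $\Lambda>0$, the law of $\Lambda$ is that of $\lambda_+S$.

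### 2.3. The cluster-weighted model with atypical values

Let $W=(X,Y)\in\mathbb R^{d_X}\times\mathbb R^{d_Y}$, $d=d_X+d_Y$ and $X^*=(1,X)$. In cluster $g$ of the cSALCWM,
$$
X=\mu_g+\xi_g,\qquad Y=\beta_g^\top X^*+e_g=b_g+B_g^\top X+e_g,
$$
where $\xi_g$ and $e_g$ are independent cSAL vectors with location zero, each with its own $(\Sigma,\alpha,\delta,\eta)$. Let $P_g$ be the law of $W$ in this cluster, and call $m_g=(\mu_g,\,b_g+B_g^\top\mu_g)$ its *centre*.

We allow two further sources of atypical values. Mild ones come from an unspecified *background* law $P_0$, so that the population is
$$
P=\pi_0P_0+\sum_{g=1}^G\pi_gP_g. \tag{4}
$$
Gross ones arise when an adversary inspects $n$ independent draws from $P$ and replaces at most $\epsilon n$ of them. The setting of Otto et al. (2025) is $\pi_0=\epsilon=0$. The vector $\theta$ collects the weights and parameters of clusters $1,\dots,G$.

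## 3. Methodological proposal

A single number $K\ge3$ controls all the assumptions. Our bounds are polynomial in $K$, so it may grow polynomially with $d$.

**(R) Regularity.** We have $G\le K$, and all scale matrices have eigenvalues in $[1/K,K]$. All the quantities $|\mu_g|$, $\|\beta_g\|$, $|\alpha|$ and $\eta$ are at most $K$. The characteristic function of $P_0$ has modulus at most $K(1+|u|)^{-18}$ at each $u\in\mathbb R^d$.

**(S) Separated centres.** We have $|m_g-m_{g'}|\ge1/K$ whenever $g\ne g'$.

**(N) Non-degenerate contamination.** Every $\delta$ lies in $[1/K,1-1/K]$, and every $\eta$ is at least $1+1/K$.

After replacing $K$ by a fixed power, the background may be any law convolved with $\mathcal N(0,I/K)$. It needs no moments and may carry most of the mass. Condition (S) allows clusters at total variation distance $O(1/K)$ from each other.

Running time counts operations on real numbers, including comparisons, square roots, exponentials and standard normal draws.

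**Proposition 1.** *There are an absolute constant $c$ and a randomized algorithm with the following property. Assume (R) and (S), let $\gamma\in(0,1/2)$, and suppose that*
$$
n\ge(dK/\gamma)^c,\qquad \epsilon\le(dK/\gamma)^{-c}. \tag{5}
$$
*Given the data, $K$ and $\gamma$, the algorithm returns a list of weighted cSALCWM clusters in at most $n(dK/\gamma)^c$ operations. With probability at least $1-\gamma$, these can be labelled by distinct indices $g\ge1$, including every $g$ with $\pi_g\ge\gamma$, so that*
$$
|\hat\pi_g-\pi_g|+|\hat\mu_g-\mu_g|+\|\hat\beta_g-\beta_g\|+\mathrm{TV}(\hat P_g,P_g)\le\gamma .
$$
*If (N) holds, all other parameters of the listed clusters are also within $\gamma$ of their true values.*

*Proof.* See Appendix A.2. ∎

Without a background, the dependence on $n$ can be made parametric.

**Proposition 2.** *Assume (R), (S), (N), $\pi_0=0$ and $\min_{g\ge1}\pi_g\ge1/K$. There is an absolute constant $c$ such that, under (5), an algorithm using at most $n(dK/\gamma)^c$ operations returns, with probability at least $1-\gamma$, the true $G$ and an estimate satisfying*
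$$
\|\hat\theta-\theta\|_\infty\le(dK/\gamma)^c\,(n^{-1/2}+\epsilon)
$$
*after relabelling. The same holds for the SALCWM, with (N) and the parameters $\delta,\eta$ omitted.*

*Proof.* See Appendix A.3. ∎

### 3.1. Comparison with other mixtures

The exponent $c$ does not depend on $G$. The Gaussian lower bounds of Moitra and Valiant (2010) and Bruna et al. (2021) use polynomially bounded parameters and inverse polynomial spacing between means. The contrast therefore comes from the component distribution.

Both Laplace assumptions are used. Together they leave a jump in the third derivative of the density of a generic projection of $W$, at each projected centre. With Gaussian covariates or Gaussian errors, that density would be smooth.

Appending an independent response turns a mixture of SAL or cSAL distributions into a CWM. The propositions therefore also cover the mixtures of Franczak et al. (2014) and Morris et al. (2019), with unknown and unequal scale matrices.

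## 4. Identifiability

Proposition 2 gives a quantitative form of identifiability, which fails when centres coincide.

**Proposition 3.** *(a) Let $P$ and $\tilde P$ satisfy the assumptions of Proposition 2, both as cSALCWMs or both as SALCWMs. If $\mathrm{TV}(P,\tilde P)\le(dK)^{-c}$, then they have the same number of clusters and, after relabelling,*
$$
\|\theta-\tilde\theta\|_\infty\le(dK)^c\,\mathrm{TV}(P,\tilde P).
$$

*(b) For each $G\ge3$ there are two equally weighted $G$-cluster SALCWMs with $d_X=d_Y=1$, all centres equal, and (R) holding with $K=G$, that have the following properties. Their $2G$ error variances are pairwise at least $c/G^2$ apart, and their total variation distance is at most $C2^{-G}$.*

*Proof.* See Appendix A.4. ∎

## 5. Parameter estimation

The algorithm uses only empirical distribution functions of projections, so it never meets an infinite likelihood. Its tuning constants are powers of $dK/\gamma$, chosen in the proofs.

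### 5.1. Initialization

1. Draw a random direction $u_0$ and form a finite set $\mathcal U$ of nearby directions.
2. For each $u\in\mathcal U$, locate the projected centres from fifth differences of the empirical distribution function of $u^\top W$.
3. At each projected centre, estimate the jumps of the density and of its first 15 derivatives. The other clusters and the background are smooth there, so these jumps belong to one cluster.
4. Recover that cluster's moment generating function from the jumps. This is possible because the function is rational of degree at most eight.
5. Combine the directions to obtain each cluster's moments up to order seven, and convert these to parameters.

The use of nearby directions is due to Kalai et al. (2010) and also appears in Kalavasis et al. (2026). The link between jumps and the expansion of a Fourier transform is classical (see Batenkov and Yomdin, 2012). Step 4 is a constrained Padé approximation.

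### 5.2. Convergence

For a candidate parameter $\vartheta$, let $\Phi(\vartheta)$ list the distribution functions of $u^\top W$, $u\in\mathcal U$, on a finite grid. Let $\hat\Phi$ be its empirical version. The estimator of Proposition 2 is obtained from the initial fit by $\lceil\log_2n\rceil$ Gauss–Newton steps,
$$
\vartheta^{(j+1)}=\vartheta^{(j)}+\arg\min_v\big|\hat\Phi-\Phi(\vartheta^{(j)})-\Phi'(\vartheta^{(j)})v\big|. \tag{6}
$$

### 5.3. Detection of atypical points

Within a cluster, the two factors $S$ in $\xi_g$ and $e_g$ determine whether an observation is typical, an outlier, a good leverage point or a bad leverage point. Call the cluster together with this category the *label* of the observation.

**Proposition 4.** *On the event in Proposition 2, assign a new draw from $P$ its most probable label under $\hat\theta$. The error probability of this rule exceeds that of the Bayes rule by at most $(dK/\gamma)^c(n^{-1/2}+\epsilon)$.*

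*Proof.* See Appendix A.4. ∎

## 6. Sensitivity to overlap and to gross atypical values

We now drop (S) and (N). By Proposition 3(b), the scale parameters can then be exponentially hard to estimate. The regression coefficients behave differently.

Let $\mathcal B=\{\beta_1,\dots,\beta_G\}$, and let $d_H$ be Hausdorff distance in the spectral norm. For $0<x\le1$, define
$$
\rho(x)=\begin{cases}x^{1/3},&d_Y=1,\\ \sqrt{x\log(e/x)},&d_Y=2,\\ \sqrt x,&d_Y\ge3.\end{cases}
$$

**Proposition 5.** *Consider the populations (4) that satisfy (R) and $\min_{g\ge1}\pi_g\ge1/K$.*

*(a) Let $\gamma\in(0,1)$ and $x=\{d+\log(1/\gamma)\}/n\le1$. There is a set $\hat{\mathcal B}$, computed from the data, $K$, $\epsilon$ and $\gamma$, such that with probability at least $1-\gamma$,*
$$
\mathcal B\subset\hat{\mathcal B}\qquad\text{and}\qquad d_H(\hat{\mathcal B},\mathcal B)\le K^c\{\rho(x)+\sqrt\epsilon\}.
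$$

*(b) Let $n\ge d$ and $d_*=d_X+d_Y/\log(ed_Y)$. For every estimator there are a two-cluster SALCWM in this class and an adversary for which, with probability at least $1/3$,*
$$
d_H(\hat{\mathcal B},\mathcal B)\ge c\{\rho(d_*/n)+\sqrt\epsilon\}.
$$

*Proof.* See Appendices A.5 and A.6. ∎

For fixed $K$, the bounds match in $n$, $\epsilon$ and the dimension whenever $d_Y=O(d_X)$. In general they differ by at most a factor of order $\sqrt{\log(ed_Y)}$. Part (a) also gives a confidence set that is valid in finite samples.

The estimator keeps the matrices whose residuals have a peak at the origin at every resolution. Let $p=\min(d_Y,3)$, and let $A$ be a large fixed power of $K$. For $z\in\mathbb R^p$, put
$$
\psi_r(z)=\exp\Big(-\frac{z_1^2}{2r^2}-\frac{\sum_{j\ge2}z_j^2}{2A^2r^2}\Big),\qquad \phi_r(z)=\Big(1-\frac{z_1^2}{r^2}\Big)\psi_r(z).
$$
Let $U$ be a $d_Y\times p$ matrix with orthonormal columns, and let $H$ be a $(1+d_X)\times p$ matrix. The test $(r,U,H)$ *passes* if
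$$
\frac1n\sum_{i=1}^n\phi_r(U^\top y_i-H^\top x_i^*)\ge\frac{r^2}{2K^3}. \tag{7}
$$
By (1), a second-order differential operator undoes SAL noise, a fact used by Bariletto et al. (2026) for a common scale matrix. Here the operator is unknown and differs between clusters. Because $\psi_r$ is elongated, the single operator $-\partial_1^2$ approximates all of them up to positive factors.

Residual peaks are also exploited by Chen et al. (2020). Building an estimator from tests at several resolutions follows Le Cam (1973) and Birgé (1983).

## 7. Discussion

The non-smooth peak of the SAL density is usually treated as a numerical nuisance. It also marks each cluster in a way that overlap cannot hide. This gives polynomial-time estimation of the full cSALCWM, and rates for its regression coefficients whose exponents do not deteriorate as clusters are added.

The results have several limits. The exponent in Propositions 1 and 2 is large, so they establish tractability and do not yet offer a practical substitute for EM. The estimator of Proposition 5 takes time exponential in the dimension, and the factor $\sqrt{\log d_Y}$ between its bounds remains open. Finally, all the results use the Laplace shape near the centres. Departures from that shape are covered only through $P_0$ and $\epsilon$.

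## Appendix A. Proofs

In A.1–A.4, $L\ge3$ is a size parameter and $a\lesssim b$ means $|a|\le L^cb$. A quantity is *small* if it is at most $L^{-c}$ for a sufficiently large absolute $c$.

### A.1. A one-dimensional problem

Call a distribution function $F$ *$L$-admissible* if its density is $f=f_0+\sum_g\pi_gf_g(\cdot-a_g)$, where:

- the $a_g$ lie in $[-L,L]$ and are pairwise at least $1/L$ apart;
- $f_0\ge0$ is $C^{16}$, and its derivatives of orders $0,\dots,16$ are bounded by $L$;
- $f_g$ is the density of a sum $Z_g$ of two independent univariate cSAL variables with location zero, whose eight scales $\lambda_1,\dots,\lambda_8$ have moduli in $[1/L,L]$.

We need three facts.

(i) By (2), $M_g(z)=\pi_g\mathbb Ee^{zZ_g}$ is $\pi_g$ times a convex combination of four products. Each product has four factors $(1-\lambda_lz)^{-1}$ with distinct indices, two with $\lambda_l>0$ and two with $\lambda_l<0$. Put $D_g(z)=\prod_{l=1}^8(z-1/\lambda_l)$. Then $D_gM_g$ is a polynomial, the coefficients of $D_g$ are bounded by $(2L)^8$, and $D_g(0)\ge L^{-8}$.

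(ii) The density $k_\lambda$ of $\lambda V$ has transform $(1-\lambda z)^{-1}$ and is bounded by $1/|\lambda|$. Its distributional derivative is $(\delta_0-k_\lambda)/\lambda$, where $\delta_0$ is the unit mass at zero. By induction, a convolution of such densities with $|\lambda|\ge1/L$ is smooth away from zero. Its derivatives there are integrable, and those of order at most 16 are $\lesssim1$.

(iii) Let $J_{g,k}=f^{(k)}(a_g+)-f^{(k)}(a_g-)$. Only the $g$th term of $f$ contributes to this jump. Integration by parts on each half-line, with $z$ imaginary, gives the expansion at infinity
$$
M_g(z)=\sum_{k=0}^{15}(-1)^{k+1}J_{g,k}z^{-k-1}+O(z^{-17}). \tag{8}
$$
Comparison with (i) shows that $J_{g,0}=J_{g,1}=J_{g,2}=0$ and $J_{g,3}\ge\pi_gL^{-4}$.

**Lemma 1.** *Let $F$ be $L$-admissible, let $h$ be small, and suppose $\sup|\hat F-F|\le h^{17}$. From $\hat F$ on $h\mathbb Z\cap[-3L,3L]$ one can compute, in $(L/h)^c$ operations, a list of vectors, each within $L^ch$ of*
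$$
(a_g,\ \pi_g,\ \pi_g\mathbb EZ_g,\ \dots,\ \pi_g\mathbb EZ_g^7)
$$
*for a different $g$. Every $g$ with $\pi_g\ge L^ch$ is represented.*

*Proof.* **Locations.** Let $\Delta$ be the forward difference with step $h$. Let $\chi$ be the density of a sum of five independent uniform variables on $[0,1]$. It vanishes outside $(0,5)$ and exceeds $1/3$ on $[2,3]$.

By (ii) and (iii), the fifth distributional derivative of $F$ consists of masses $J_{g,3}$ at the $a_g$ and a function that is $\lesssim1$. Hence, for an absolute $c_1$,
$$
\Big|h^{-4}\Delta^5\hat F(x)-\sum_gJ_{g,3}\,\chi\Big(\frac{a_g-x}h\Big)\Big|\le L^{c_1}h .
$$
Flag the grid points $x\in[-2L,2L]$ at which $h^{-4}\Delta^5\hat F(x)>L^{c_1}h$. Each flagged point has some $a_g$ in $(x,x+5h)$. Each $g$ with $\pi_g\ge6L^{c_1+4}h$ produces a flagged point. The flagged points thus form well-separated groups, and we keep one point $x$ from each.

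**Jumps.** For $k\le15$, estimate $f^{(k)}(a_g+)$ by $h^{-k-1}\Delta^{k+1}\hat F(x+5h)$. Estimate $f^{(k)}(a_g-)$ by the corresponding difference ending at $x$. Neither difference crosses any $a_{g'}$, so each error is at most $L^ch+2^{16}h^{-16}h^{17}\lesssim h$. Let $\hat M$ be the sum in (8) with the estimated jumps.

**Moments.** Consider the real monic polynomials $\hat D$ of degree eight with coefficients bounded by $(2L)^8$ and $\hat D(0)\ge L^{-8}$. Choose one that minimizes the largest modulus of the coefficients of $z^{-1},\dots,z^{-8}$ in $\hat D\hat M$. This is a linear program of constant size.

These coefficients involve only the first 16 terms of the expansion, and they vanish for $D_gM_g$. Since $D_g$ is feasible, the minimum is $\lesssim h$. Let $\hat N$ be the polynomial part of $\hat D\hat M$. Then the coefficient of $z^j$ in $\hat DM_g-\hat N$ is $\lesssim h$ for every $j\ge-8$.

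The product $R=D_g(\hat DM_g-\hat N)$ is a polynomial. Its coefficients involve only those just bounded, so they are $\lesssim h$. Finally,
$$
M_g-\hat N/\hat D=R/(D_g\hat D),\qquad D_g(0)\hat D(0)\ge L^{-16}.
$$
The derivatives of $\hat N/\hat D$ at zero of orders $0,\dots,7$ are therefore within $L^ch$ of those of $M_g$. ∎

### A.2. Proof of Proposition 1

**Directions.** For $u=(s,t)$, in cluster $g$,
$$
u^\top W=u^\top m_g+(s+B_gt)^\top\xi_g+t^\top e_g .
$$
Consider the following linear forms in $u$: the differences $u^\top(m_g-m_{g'})$ for $g<g'$, the first coordinate of $t$, and the first coordinate of each $s+B_gt$. There are at most $K^2$ of them, and their coefficient vectors have norms in $[1/K,K^c]$.

Draw $u_0\sim\mathcal N(0,I_d)$. With probability at least $1-\gamma/2$, all these forms exceed $\gamma/(4K^3)$ in modulus at $u_0$, and $|u_0|^2\le4d/\gamma$. Put $L=(dK/\gamma)^{c_0}$ with $c_0$ large, and let
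$$
\mathcal U=\{u_0+L^{-2}\nu:\ \nu\in\mathbb N_0^d,\ \nu_1+\dots+\nu_d\le7\}.
$$
This set has at most $(d+1)^7$ elements.

For every $u\in\mathcal U$, the distribution function $F_u$ of $u^\top W$ is $L$-admissible with $a_g=u^\top m_g$. Indeed, the bounds on the scales follow from $|\lambda_\pm|\le|\alpha|+\sigma$ and $|\lambda_+\lambda_-|=\sigma^2/2$. The bounds on $f_0$ follow from (R) by Fourier inversion. We also have $|(u-u_0)^\top m_g|\le1/(8L)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, with probability at least $1-\gamma/2$,
$$
\zeta:=\max_{u\in\mathcal U}\sup_x|\hat F_u(x)-F_u(x)|\le Ln^{-1/2}+\epsilon. \tag{9}
$$
Let $h$ be a small negative power of $L$. Condition (5) ensures that $\zeta\le h^{17}$.

**Moments of each cluster.** Apply Lemma 1 in every direction of $\mathcal U$. Keep the entries for $u_0$ whose estimated weight is at least $\gamma/2$. These include all clusters with $\pi_g\ge\gamma$, and each has $\pi_g\ge\gamma/4$. Each kept cluster therefore appears in all the other lists, where it is the entry with the nearest location.

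For a kept cluster we now know $u^\top m_g$ and $\mathbb E_g\{u^\top(W-m_g)\}^k$, for $k\le7$ and $u\in\mathcal U$, with error $\lesssim h$. These are homogeneous polynomials in $u$. For such a polynomial of degree $k$, the coefficient of $u^\nu$ is its mixed forward difference of order $\nu$ at $u_0$, divided by $\nu!\,L^{-2k}$. So we obtain $m_g$ and all mixed moments of $W-m_g$ up to order seven, with error $\lesssim h$.

Next,
$$
B_g=\mathrm{Cov}_g(X)^{-1}\mathrm{Cov}_g(X,Y),\qquad \mathrm{Cov}_g(X)\succeq I/K. \tag{10}
$$
This gives $B_g$, and then $b_g$ from $m_g$, with error $\lesssim h$. Since $\xi_g=(I,0)(W-m_g)$ and $e_g=(-B_g^\top,I)(W-m_g)$, their moments up to order seven follow with error $\lesssim h$.

**Fitting a cSAL law.** Let $\xi$ be $\xi_g$ or $e_g$, and represent its first coordinate as $\Lambda V$. Then $\mathbb E\Lambda^k=\mathbb E\xi_1^k/k!$. Search a grid of mesh $h$ over
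$$
(\lambda_+,-\lambda_-,\eta,\delta)\in[K^{-c},K^c]^2\times[1,K]\times[0,1]
$$
for the best match to the first seven estimated moments. The resulting $\hat\Lambda$ matches the true moments to within $L^ch$.

We use Proposition 1 of Wu and Yang (2020). It states that if two laws on $[-1,1]$ have at most $k$ atoms each, and their first $2k-1$ moments differ by at most $\tau$, then their Wasserstein distance $W_1$ is at most $Ck\tau^{1/(2k-1)}$. After rescaling, this gives $W_1(\Lambda,\hat\Lambda)\lesssim h^{1/7}$.

Both laws put no mass on $(-K^{-c},K^{-c})$ and mass at least $K^{-c}$ on $(0,\infty)$. As $W_1$ is the $L^1$ distance between distribution functions, the bound persists after conditioning on $(0,\infty)$. Thus $W_1(\lambda_+S,\hat\lambda_+\hat S)\lesssim h^{1/7}$. Dividing by the means, the variables $T=S/\mathbb ES$ and $\hat T=\hat S/\mathbb E\hat S$ satisfy
$$
W_1(T,\hat T)\lesssim h^{1/7}. \tag{11}
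$$

Define $\hat\alpha$ and $\hat\Sigma$ by (3), using $\hat S$ and the estimated moments. Given $(T,V)$, the vector $\xi$ is Gaussian with mean $TV\,\mathbb E\xi$ and covariance $T^2V\Gamma$, where
$$
\Gamma=\mathbb E\xi\xi^\top/\mathbb ET^2-2\,\mathbb E\xi\,\mathbb E\xi^\top=(\mathbb ES)^2\Sigma\succeq I/K .
$$
The fitted law has the same form, with $\|\hat\Gamma-\Gamma\|\lesssim h^{1/7}$. In particular, $\hat\Sigma$ is positive definite.

Couple $T$ and $\hat T$ optimally and use the same $V$. By Pinsker's inequality, the two conditional Gaussian laws are at total variation distance $\lesssim(1+\sqrt V)(|T-\hat T|+h^{1/7})$. Averaging shows that the fitted law of $\xi$ is within $L^ch^{1/7}$ of the true one.

Shifting $\xi$ by $a$ changes its law by at most $\sqrt K|a|\,\mathbb EV^{-1/2}$ in total variation. Apply this with $a=\hat\mu_g-\mu_g$, and conditionally on $X$ with $a=(\hat\beta_g-\beta_g)^\top X^*$. We obtain $\mathrm{TV}(\hat P_g,P_g)\lesssim h^{1/7}$.

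Under (N), the two atoms of $T$ are at least $K^{-c}$ apart and have masses at least $1/K$. By (11), the atoms and masses of $\hat T$ are then within $L^ch^{1/7}$ of them. The same bound follows for $\hat\delta$ and $\hat\eta$, and by (3) for $\hat\alpha$ and $\hat\Sigma$.

Choose $h$ so that all these errors are below $\gamma/4$. Computing the empirical distribution functions takes $nL^c$ operations, and the remaining steps take $L^c$. ∎

### A.3. Proof of Proposition 2

Run the procedure of A.2 with $\gamma/K$ in place of $\gamma$. It finds all $G$ clusters, and its output $\vartheta^{(0)}$ can be made accurate to any fixed negative power of $L$. For the SALCWM, use (3) with $S=1$.

Treat the weights as free parameters. Let $\Theta$ be a box of small radius around $\theta$, on which the bounds of A.2 hold with $2K$ and $2L$. On $\Theta$, the locations, scales and weights in each $F_u$ have first and second derivatives $\lesssim1$. Define $\Phi$ on the grid $h_1\mathbb Z\cap[-3L,3L]$, with $h_1$ chosen below.

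**Smoothness.** We use the identities
$$
\partial_\lambda\frac1{1-\lambda z}=\frac1\lambda\Big\{\frac1{(1-\lambda z)^2}-\frac1{1-\lambda z}\Big\},\qquad \frac z{1-\lambda z}=\frac1\lambda\Big\{\frac1{1-\lambda z}-1\Big\}. \tag{12}
$$
By (12), each first or second parameter derivative of $e^{a_gz}M_g(z)$ is $e^{a_gz}$ times a combination of products of at least two factors $(1-\lambda_lz)^{-1}$. The coefficients are $\lesssim1$.

These transforms are integrable on the imaginary axis, and the corresponding densities have exponential tails, uniformly on $\Theta$. So we may differentiate under the integral signs. The first and second derivatives of $\Phi$ are thus combinations of distribution functions of shifted sums of exponential variables. They are $\lesssim1$, and they can be evaluated in closed form by partial fractions.

**Conditioning.** We claim that for all $\vartheta\in\Theta$ and all $v$,
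$$
\|v\|_\infty\lesssim\|\Phi'(\vartheta)v\|_\infty. \tag{13}
$$
Let $\|v\|_\infty=1$, and let a dot denote differentiation in the direction $v$. Put $\tau=h_1+h_1^{-16}\|\dot\Phi\|_\infty$, and fix $u\in\mathcal U$. The derivative of $e^{a_gz}M_g$ is $e^{a_gz}R_g$, where
$$
R_g=\dot M_g+\dot a_gzM_g .
$$
By (12), $D_g^2R_g$ is a polynomial. By (ii), the derivatives of $\dot F_u$ of orders $1,\dots,17$ are $\lesssim1$ away from the $a_g$.

Take one-sided differences of $\dot F_u$ on the grid, as in Lemma 1. They show that the jumps of $\dot F_u^{(k+1)}$ at $a_g$ are $\lesssim\tau$ for $k\le15$. As in (8), these jumps are, up to sign, the first 16 coefficients of $R_g$ at infinity. Since $D_g^2$ has degree 16, the coefficients of the polynomial $D_g^2R_g$ are $\lesssim\tau$. Hence so are the derivatives of $R_g$ at zero of orders $0,\dots,7$.

At infinity $\dot M_g=O(z^{-4})$, so the coefficient of $z^{-3}$ in $R_g$ is $\dot a_gJ_{g,3}$. Since $J_{g,3}\ge L^{-c}$, we get $\dot a_g\lesssim\tau$. The derivatives of $\dot M_g$ at zero of orders $0,\dots,7$ are then also $\lesssim\tau$.

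Now differentiate the mixed-difference formulas of A.2 and (10). The directional derivatives of $\pi_g$, $\mu_g$, $\beta_g$ and the moments of $\xi_g$ and $e_g$ up to order seven are all $\lesssim\tau$.

It remains to pass from these moments to $(\delta,\eta,\alpha,\Sigma)$. Under (N), the four atoms $\lambda_l$ of the variable $\Lambda$ in A.2 are at least $K^{-c}$ apart and have masses $w_l\ge K^{-c}$. For any polynomial $\mathsf p$ of degree at most seven with coefficients $\lesssim1$,
$$
\sum_{l=1}^4\big\{\dot w_l\,\mathsf p(\lambda_l)+w_l\dot\lambda_l\,\mathsf p'(\lambda_l)\big\}\lesssim\tau .
$$
Taking the eight Hermite interpolation basis polynomials for these atoms gives $\dot w_l,\dot\lambda_l\lesssim\tau$. Now $\sqrt\eta$ is the ratio of the two positive atoms, and $\delta$ is the conditional mass of the larger one. So $\dot\eta,\dot\delta\lesssim\tau$, and (3) gives the same bound for $\dot\alpha$ and $\dot\Sigma$. For the SALCWM only (3) is needed.

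We have shown that $1\le L^{c_2}\tau$, where $c_2$ does not depend on $h_1$. Choosing $h_1$ to be a small negative power of $L$ below $L^{-c_2}/2$ proves (13).

**Iteration.** Let $E_j=\|\vartheta^{(j)}-\theta\|_\infty$, and suppose $\vartheta^{(j)}\in\Theta$. In (6), the choice $v=\theta-\vartheta^{(j)}$ leaves a residual $\lesssim\zeta+E_j^2$. The minimizer does at least as well, so (13) gives
$$
E_{j+1}\le L^{c_3}(\zeta+E_j^2).
$$
Since $E_0$ and $\zeta$ are small, induction shows that the iterates stay in $\Theta$ and that $E_{j+1}\le L^{c_3}\zeta+E_j/2$. After $\lceil\log_2n\rceil$ steps the error is at most $2L^{c_3}\zeta+1/n$. Normalizing the weights and applying (9) completes the proof. ∎

### A.4. Proofs of Propositions 3 and 4

*Proposition 3(a).* Put $\tau=\mathrm{TV}(P,\tilde P)$, and couple samples from the two laws so that each pair differs with probability $\tau$. With probability tending to one, the second sample is the first with at most $2\tau n$ points replaced. Run the algorithm of Proposition 2 on the second sample with $\gamma=1/4$. For large $n$, its guarantees for $P$ and for $\tilde P$ hold together with positive probability. Apply the triangle inequality and let $n\to\infty$. ∎

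*Proposition 3(b).* Give every cluster the covariate law $\mathrm{SAL}(0,1,0)$, coefficients $\beta_g=0$ and errors $\mathrm{SAL}(0,1+x_g,0)$. Let $T_G$ be the Chebyshev polynomial of degree $G$. Take the $x_g$ to be the roots of $T_G(4x)=1/2$ in one model and of $T_G(4x)=-1/2$ in the other.

These are $2G$ distinct numbers of the form $\frac14\cos\{j\pi/(3G)\}$, so they are at least $c/G^2$ apart. The two equations differ only in their constant terms, so the two sets have equal power sums of all orders below $G$.

The density of $\mathcal N(0,1+x)$ is a holomorphic $L^1$-valued function of $x$ on $|x|<1$. Its $k$th Taylor coefficient therefore has norm at most $C2^k$. Since $|x_g|\le1/4$, the two Gaussian scale mixtures are within $C2^{-G}$ in total variation. Multiplication by an independent $\sqrt V$ cannot increase this distance. ∎

*Proposition 4.* The plug-in rule is optimal under $\hat\theta$. Its excess error is therefore at most twice the total variation distance between the true and fitted joint laws of the label and $W$.

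Put $E=\|\hat\theta-\theta\|_\infty$. The laws of the label differ by $\lesssim E$. Given the label and the exponential variable $V$ in $\xi_g$, the two laws of $X$ are Gaussian and differ by $\lesssim(V^{-1/2}+V^{1/2})E$. The same argument applies to $Y$ given $X$, with an extra factor $|X^*|$. Taking expectations gives a total distance $\lesssim E$. ∎

### A.5. Proof of Proposition 5(a)

For $0<r\le1$, let $\omega(r)$ equal $r$, $r^2\log(e/r)$ or $r^2$ according as $p=1$, $2$ or $3$. For a test $(r,U,H)$, write $Z=U^\top Y-H^\top X^*$ and $\Xi_g=\beta_gU-H$.

**Lemma 2.** *Let $A\ge1$ and $Ar\le1$. There are numbers $\kappa_g\in[2K^{-2},2K]$ such that, with $c$ independent of $A$,*
$$
\Big|r^{-2}\,\mathbb E\phi_r(Z)-\sum_{g\ge1}\pi_g\kappa_g\,\mathbb E_g\psi_r(\Xi_g^\top X^*)\Big|\le K^cA^{-1/2}, \tag{14}
$$
$$
1-K^c\|\Xi_g\|^2/r^2\ \le\ \mathbb E_g\psi_r(\Xi_g^\top X^*)\ \le\ K^cAr/\|\Xi_g\|, \tag{15}
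$$
$$
|\phi_r|\le1,\qquad \mathbb E\phi_r(Z)^2\le K^c\omega(Ar). \tag{16}
$$

*Proof.* Let $T=(T_1,T_\perp)$ have independent centred Gaussian coordinates, with standard deviation $1/r$ for the first and $1/(Ar)$ for the others. Then
$$
\psi_r(z)=\mathbb Ee^{iT^\top z},\qquad \phi_r(z)=r^2\,\mathbb E\,T_1^2e^{iT^\top z}.
$$

In cluster $g$ we have $Z=\Xi_g^\top X^*+U^\top e_g$. Given $S$, the vector $U^\top e_g$ is SAL, with a scale matrix $\Sigma$ whose eigenvalues lie in $[1/K,K^2]$. Its polynomial $Q$ in (1) satisfies
$$
|Q(T)|\ge\frac{1+|T|^2}{2K},\qquad \big|Q(T)-\tfrac12\Sigma_{11}T_1^2\big|\le K^c(1+|T_\perp|)(1+|T|).
$$
Therefore
$$
\Big|\frac{T_1^2}{Q(T)}-\frac2{\Sigma_{11}}\Big|\le K^c\,\frac{1+|T_\perp|}{1+|T|}\le K^c\Big(\frac{1+|T_\perp|}{|T_1|}\Big)^{1/2}.
$$
The right side has expectation at most $K^c(r+1/A)^{1/2}\le K^cA^{-1/2}$. Take $\kappa_g=\mathbb E(2/\Sigma_{11})$, averaging over $S$.

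Under $P_0$, the characteristic function of $Z$ at $T$ has modulus at most $K(1+|T|)^{-18}$, because $|UT|=|T|$. The background therefore contributes at most $K\,\mathbb E\,T_1^2(1+|T_1|)^{-18}\le CKr$. This proves (14).

The lower bound in (15) follows from $\psi_r(z)\ge1-|z|^2/(2r^2)$, $p\le3$ and $\|\mathbb E_gX^*X^{*\top}\|\le K^c$. For the upper bound, let $v=(v_0,v_1)$ be a leading left singular vector of $\Xi_g$, so that $|\Xi_g^\top X^*|\ge\|\Xi_g\|\,|v^\top X^*|$. Write $v^\top X^*=a+v_1^\top\xi_g$, where $a=v_0+v_1^\top\mu_g$. There are two cases.

- If $|v_1|\ge1/(4K)$, this variable has density at most $K^c$.
- Otherwise $|a|\ge1/2$. The variable $v_1^\top\xi_g$ is zero or unimodal about zero, so its density outside $[-1/4,1/4]$ is at most 4.

In both cases $P_g(|v^\top X^*|\le s)\le K^cs$ for all $s>0$. Integrating the bound $\psi_r(z)\le e^{-|z|^2/(2A^2r^2)}$ gives (15).

For (16), calculus gives $|\phi_r|\le1$ and $\phi_r^2\le2\psi_r$. In a cluster, given $X$ and the variables $S,V$ in $e_g$, the vector $Z$ is Gaussian with covariance at least $(V/K)I$. Hence
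$$
\mathbb E_g\psi_r(Z)\le\mathbb E\{1+V/(KA^2r^2)\}^{-p/2}\le K^c\omega(Ar).
$$
Under $P_0$, the vector $Z$ has density at most $CK$ and contributes at most $CK(Ar)^p\le CK\omega(Ar)$. ∎

**The estimator.** By (14) and (15), we may fix $A$ as a power of $K$, with $A^2\ge9K$, so that
$$
\begin{aligned}
\min_g\|\Xi_g\|\le r/A\ &\Longrightarrow\ \mathbb E\phi_r(Z)\ge 3r^2/(4K^3),\\
\min_g\|\Xi_g\|\ge A^2r\ &\Longrightarrow\ \mathbb E\phi_r(Z)\le r^2/(4K^3).
\end{aligned} \tag{17}
$$

Take a $1/(2K)$-net of the unit sphere of $\mathbb R^{d_Y}$ with at most $(5K)^{d_Y}$ points. For each point choose a matrix $U$ having it as first column, and call this collection $\mathcal V$. For each $r$, fix a maximal $r/A$-separated set of $(1+d_X)\times p$ matrices. Let $H_r(\cdot)$ map a matrix to a nearest member of this set.

Put $r_0=K^{c_4}\{\rho(x)+\sqrt\epsilon\}$, with $c_4$ large, and use the resolutions $r_j=2^jr_0\le1/A$, $j\ge0$. Define
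$$
\hat{\mathcal B}=\big\{\beta:\ \|\beta\|\le K,\ \text{the test }(r_j,U,H_{r_j}(\beta U))\text{ passes for all }j\text{ and all }U\in\mathcal V\big\}.
$$
If $r_0>1/A$, there are no tests and the claim is immediate, since $d_H\le2K\le2KAr_0$.

**Concentration.** Call a test from these nets *relevant* if $\min_g\|\Xi_g\|\le A^4r$. By a volume bound, each resolution has at most $K(5K)^{d_Y}(3A^5)^{3(1+d_X)}\le K^{cd}$ relevant tests.

Consider the average in (7) before any replacement. By (16) and Bernstein's inequality, it deviates from its mean by at least $r^2/(8K^3)$ with probability at most
$$
2\exp\{-K^{-c}\,nr^4/\omega(r)\}.
$$
Here we used $\omega(Ar)\le A^2\omega(r)$ and $r^2\le\omega(r)$. The function $r^4/\omega(r)$ at least quadruples when $r$ doubles, and $r_0^4/\omega(r_0)\ge K^{2c_4}x$. For large $c_4$, these probabilities therefore sum to at most $\gamma$ over all relevant tests.

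Replacement changes each average by at most $2\epsilon\le r_0^2/(8K^3)$. So, with probability at least $1-\gamma$, every relevant average differs from its mean by less than $r^2/(4K^3)$. We work on this event.

**Accuracy.** The first line of (17) gives $\mathcal B\subset\hat{\mathcal B}$.

Now let $\|\beta\|\le K$, and suppose that $\varrho=\min_g\|\beta-\beta_g\|\ge4KA^2r_0$. Since $\varrho\le2K$, one of the resolutions $r$ satisfies $4KA^2r\le\varrho<8KA^2r$.

Let $v_g$ be a leading right singular vector of $\beta-\beta_g$. Following Bang (1951), choose the signs of the $v_g$ to maximize the length of $\bar v=\sum_gv_g$. Reversing one sign cannot increase this length, so $v_g^\top\bar v\ge1$ for every $g$. Also $|\bar v|\le K$.

Hence some $U\in\mathcal V$ has a first column $u$ with $v_g^\top u\ge1/(2K)$ for every $g$. It follows that
$$
\|(\beta-\beta_g)U\|\ge\varrho/(2K)\ge2A^2r\qquad\text{for all }g.
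$$
For $H=H_r(\beta U)$ we thus have $A^2r\le\min_g\|\Xi_g\|\le A^4r$. This test is relevant, and it fails by the second line of (17). Therefore $d_H(\hat{\mathcal B},\mathcal B)\le4KA^2r_0$. ∎

### A.6. Proof of Proposition 5(b)

In all the models below, $\pi_0=0$, and the covariates and errors are $\mathrm{SAL}(0,I,0)$ in both clusters. It suffices to prove the two terms of the bound separately.

**Sampling error.** Take weights $1/2$ and coefficients $\pm s\,vw^\top$, where $s\le1$ and $v\in\mathbb R^{1+d_X}$, $w\in\mathbb R^{d_Y}$ are unit vectors. Given $X$, the response has density
$$
f_a=\tfrac12\{f(\cdot-a)+f(\cdot+a)\},\qquad a=s(v^\top X^*)w,
$$
where $f$ is the error density. Note that $\mathbb E(v^\top X^*)^4\le C$.

Fix one of $v,w$ and let the other, of dimension $m\ge2$, vary. By a volume bound, it can take at least $e^m$ values that are pairwise at distance at least $c$, even up to sign. The resulting sets $\mathcal B$ are $cs$-separated in $d_H$. By Fano's inequality, it is enough to find a common reference law from which each single-observation law has Kullback–Leibler divergence at most $m/(4n)$.

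*Case $d_Y=1$.* Vary $v$, and use the reference density $f$ for $Y$. For $|a|\le1$, the ratio $f_a/f$ equals $\cosh(\sqrt2a)$ on $|y|\ge|a|$ and is $1+O(|a|)$ elsewhere. So $\chi^2(f_a,f)\le C|a|^3$. For $|a|>1$ we have $\log(f_a/f)\le\sqrt2|a|$. The average divergence is thus at most $Cs^3$, and we may take $s=c(d/n)^{1/3}$.

*Case $d_Y=2$.* Use the same construction. Now $f(y)=\pi^{-1}K_0(\sqrt2|y|)$, with $K_0$ the modified Bessel function. Put $\ell(r)=\log(e+1/r)$, which decreases while $r\ell(r)$ increases. Standard Bessel estimates give the following.

- On $|y|\le2$: $f(y)=\pi^{-1}\log(1/|y|)+O(1)$, $f(y)\ge c\,\ell(|y|)$ and $\|\nabla^2f(y)\|\le C|y|^{-2}$.
- On $|y|\ge1/2$: $|\nabla f|+\|\nabla^2f\|\le Cf$.

For $|a|\le1/4$, split $\chi^2(f_a,f)$ into three regions.

- On $|y|\le2|a|$, we have $|f_a-f|\le C+C\big|\log(|y-a||y+a|/|y|^2)\big|$. By scaling, this region contributes at most $C|a|^2/\ell(|a|)$.
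- On $2|a|\le|y|\le1$, we have $|f_a-f|\le C|a|^2|y|^{-2}$. This region contributes at most $C|a|^4\int_{2|a|}^1r^{-3}\ell(r)^{-1}\,dr\le C|a|^2/\ell(|a|)$.
- On $|y|\ge1$, we have $|f_a-f|\le C|a|^2f$. This region contributes at most $C|a|^4$.

For $|a|>1/4$, convexity and the bound $-\log f(y)\le C(1+|y|)$ give $\mathrm{KL}(f_a,f)\le C(1+|a|)$. Thus $\mathrm{KL}(f_a,f)\le C|a|^2/\ell(|a|)$ for all $a$.

Since $1/\ell(sz)\le(1+z)/\ell(s)$ for $z>0$, the average divergence is at most $Cs^2/\ell(s)$. We may take $s=c\rho(d/n)$.

*Case $d_Y\ge3$.* Reveal the exponential variable $V$ of each error, which can only help the estimator. Let $\Pi$ project onto a subspace of dimension $l$ containing all possible $a$. We take $l=1$ when $v$ varies and $l=d_Y$ when $w$ varies.

For $V>s^2$, use the reference law $\mathcal N(0,VI)$. The conditional divergence is at most
$$
\log(1+\chi^2)=\log\cosh(|a|^2/V)\le|a|^4/(2V^2).
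$$
For $V\le s^2$, use $\mathcal N(0,VI+s^2\Pi/l)$. By convexity, the conditional divergence is at most
$$
\frac l2\log\Big(1+\frac{s^2}{lV}\Big)+\frac{|a|^2}{2(V+s^2/l)} .
$$
Integrating over $V$ and $X$ gives at most $Cs^2\log(el)$. Varying $v$ allows $s=c\sqrt{(1+d_X)/n}$, and varying $w$ allows $s=c\sqrt{d_Y/\{n\log(ed_Y)\}}$. The larger of these is at least $c\sqrt{d_*/n}$.

**Gross atypical values.** Take zero slopes, with intercepts $2a$ and $-a$ of weights $1/3$ and $2/3$. Compare this model with the one obtained by replacing $a$ with $-a$. Their coefficient sets are at Hausdorff distance $|a|$.

The two laws of the intercept have the same first two moments. By Taylor's theorem, the response laws given $V$ are within $\min(1,C|a|^3V^{-3/2})$ in total variation. The two populations are therefore within $C|a|^2$.

Choose $|a|=c\sqrt\epsilon$ so that this distance is at most $\epsilon/3$. By Markov's inequality, optimally coupled samples differ in at most $\epsilon n$ places with probability at least $2/3$. On that event, the adversary can turn the first sample into the second. Under one of the two models, the estimator then errs by at least $|a|/2$ with probability at least $1/3$. ∎
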